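\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\LH}{L_{\text{halt}}}
\newcommand{\st}{\mathrm{start}}
\newcommand{\ha}{\mathrm{halt}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Threshold for the Undecidability of Underfitting in a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sehra, Flores and Monta\~{n}ez showed that no procedure can tell whether an arbitrary learning algorithm underfits a dataset forever. We prove that the question is already undecidable for full-batch gradient descent on one ReLU neuron with square loss, on a fixed dataset that the neuron can fit exactly. We also find the step size at which undecidability begins. Let $\eta$ be the step size and $\Lambda$ the largest curvature of the loss. The problem is decidable when $\eta\Lambda\le1$, and it is $\Pi^0_1$-complete when $\eta\Lambda\le\kappa$, for every $\kappa>1$. Under Gaussian initialization, the probability that the training error stays high is computable in the first regime. In the second it cannot be approximated within any additive constant below $1/2$.
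\end{abstract}

\section{Introduction}

A model underfits when it fails on the very data it was trained on. In the information-theoretic account of Bashir et al.~\cite{bashir}, this happens when training moves fewer bits into the model than the dataset requires. Anyone facing such a model would like to know whether more training will ever help.

Sehra et al.~\cite{sehra} proved that this is undecidable when the learner may be any program. Their learner runs a Turing machine and memorizes the data if the machine halts. The argument says nothing about standard training rules, and they left open both exact detection for particular classes of learners and bounds on the probability of underfitting.

In this paper we settle both questions for gradient descent on a single ReLU neuron. The answer depends on the product of the step size $\eta$ and the curvature bound $\Lambda$. If $\eta\Lambda$ may exceed $1$ by any fixed amount, underfitting is undecidable and its probability cannot be estimated. If $\eta\Lambda\le1$, underfitting is decidable and its probability is computable. The threshold lies inside the range $\eta\Lambda<2$ where the loss decreases monotonically, so the undecidability does not come from unstable training.

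\section{Related Work}

Iterated piecewise linear maps, including recurrent networks, can simulate Turing machines~\cite{koiran,siegelmann}. Recent versions treat narrow ReLU networks~\cite{bournez} and polynomial maps~\cite{moosbrugger}. Our first step is a routine simulation of this kind, using Minsky's counter machines~\cite{minsky}. The difficulty lies in obtaining the simulation from the training rule of a neuron, where only the examples and the starting point can be chosen.

Several authors have embedded computation in training. Closest in spirit are Chatziafratis et al.~\cite{chatz}, who use examples as gadgets to prove PSPACE-hardness for online gradient descent, including on ReLU networks with square loss. Their examples arrive in a chosen order, and the dimension grows with the space of the computation. Abbe and Sandon~\cite{abbe} emulate efficient learners by training specially built networks. Welper~\cite{welper} traces Turing machines with a network that uses stop-gradient operations and whose width grows with the tape. The preprint~\cite{truecomplexity} studies the complexity of gradient descent on purpose-built piecewise quadratic objectives. Here the objective is the ordinary square loss of one neuron, the dimension is fixed, and every step uses the whole dataset.

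Gradient descent is known to fail at times on a single neuron, even on realizable data~\cite{yehudai,vardi}. It is also known that training reduces to linear regression once the set of active examples stops changing; see, e.g.,~\cite{lai}. We prove that this set always stops changing when $\eta\Lambda\le1$. We know of no earlier undecidability theorem for training a single neuron, and of no earlier identification of this threshold.

\subsection{Relation to Sehra et al.~\cite{sehra}}

We keep their definition of underfitting, and their plan of making the flow of information wait for a halting event. We strengthen their theorem in four ways: (1) the learner is a standard one, and only its initial weights vary; (2) undecidability holds even if the information transferred is promised to be either always zero or eventually maximal, and it also holds for training error; (3) for training error, it survives random initialization; and (4) it is matched by a decision procedure at the threshold. Their theorem follows from ours (Corollary~\ref{cor:source}).

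\section{Background}

Let $\F$ be a finite family of datasets with a prior $p$ taking positive rational values. A learner $\A$ trained on a member of $\F$ produces models $g_0,g_1,\dots$ in a finite hypothesis space.

\begin{definition}[Dataset Complexity, from~\cite{bashir}]
Fix a Turing machine $M$. Let $C_{d,M}$ be the length of $\langle M\rangle$ plus the length of a shortest program with which $M$ labels all examples of $d$ correctly. Let $C'_d$ be the uncompressed length of $d$. Then $C_d=\min\{C_{d,M},C'_d\}$.
\end{definition}

Our theorems use only that $C_d$ is an integer with $0<C_d\le C'_d$.

\begin{definition}[Model Underfit, from~\cite{sehra}]\label{def:model}
A model $g$ \textbf{underfits} $d$ if the pointwise information transfer $C_\A(g,d)=\log_2\bigl(p(g|d)/p(g)\bigr)$ is less than $C_d$.
\end{definition}

\begin{definition}[Capacity Underfit, from~\cite{bashir}]\label{def:cap}
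Let $C^t_\A$ be the supremum, over distributions on $\F$, of the mutual information between the dataset and the model at iteration $t$. Then $\A$ underfits at iteration $t$ if $C^t_\A<\E_p[C_D]$.
\end{definition}

For a deterministic learner, write $g_t^d$ for the model obtained from $d$. Then
\begin{equation}\label{eq:det}
\begin{aligned}
C_\A(g^d_t,d)&=-\log_2p\{d':g_t^{d'}=g_t^d\},\\
C^t_\A&=\log_2\bigl|\{g_t^{d'}:d'\in\F\}\bigr|.
\end{aligned}
\end{equation}
The transfer never exceeds $\log_2(1/p(d))$. Definition~\ref{def:model} therefore poses a question only when $p(d)\le2^{-C_d}$, since otherwise every model underfits. We also use the everyday notion, which needs no prior.

\begin{definition}[Observational Underfit]\label{def:obs}
A model underfits $d$ at a rational tolerance $\theta\ge0$ if its \textbf{training error}, the fraction of examples of $d$ that it mislabels, exceeds $\theta$.
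\end{definition}

Next we describe the learner. Let $\sigma(a)=\max\{a,0\}$. A dataset is a list of examples $(x_i,y_i)\in\Q^m\times\{0,1\}$, with loss
\[
\ell(w)=\tfrac12\sum_i\bigl(\sigma(x_i\cdot w)-y_i\bigr)^2.
\]
It is \emph{realizable} if $\ell(w)=0$ for some $w$.

\begin{definition}[Gradient Descent on a Neuron]
The \textbf{active set} at $w$ is $A(w)=\{i:x_i\cdot w>0\}$. The learner $\GD(\eta,w_0)$, with rational $\eta>0$, computes in exact arithmetic
\[
w_{t+1}=w_t-\eta\nabla_t,\quad\nabla_t=\sum_{i\in A(w_t)}(x_i\cdot w_t-y_i)x_i.
\]
Its model $g_t$ labels $x$ with $1$ if $x\cdot w_t>1/2$ and with $0$ otherwise. Here $x$ ranges over the finite set $X$ of feature vectors occurring in $\F$.
\end{definition}

\begin{definition}[Curvature]
Let $H_A=\sum_{i\in A}x_ix_i^\top$. The \textbf{curvature} of $d$ is $\Lambda=\Lambda(d)=\max_w\lambda_{\max}(H_{A(w)})$.
\end{definition}

A small perturbation of $w$ can only enlarge $A(w)$. Hence the maximum is attained off any given finite union of hyperplanes, at points where $H_{A(w)}$ is the Hessian of $\ell$.

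Up to a constant, $\ell$ is the sum of $\frac12\sum_i\sigma(x_i\cdot w)^2$, whose gradient is $\Lambda$-Lipschitz, and the concave function $-\sum_iy_i\sigma(x_i\cdot w)$, which has $-\sum_{i\in A(w)}y_ix_i$ as a supergradient. This gives the usual descent inequality
\begin{equation}\label{eq:descent}
\ell(w_{t+1})\le\ell(w_t)-\eta(1-\eta\Lambda/2)\|\nabla_t\|^2.
\end{equation}
Replacing $(x_i,w_0,\eta)$ by $(ax_i,w_0/a,\eta/a^2)$ changes neither the predictions nor $\eta\Lambda$. Our choice of $\eta=1$ in the next section is thus only a normalization.

Finally, a \emph{two-counter machine} has finitely many locations and two counters with values in $\mathbb N$. One location halts. Each other location either increments a counter and jumps, or is a \emph{test}. A test jumps to one location if a given counter is zero, and otherwise decrements that counter and jumps to another. By Minsky's theorem~\cite[Ch.~14]{minsky}, there is such a machine for which
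\[
\LH=\{\nu:\text{it halts from counter values }(\nu,0)\}
\]
is $\Sigma^0_1$-complete. We fix this machine. A set is $\Pi^0_1$-complete if its complement is $\Sigma^0_1$-complete, and such a set is undecidable.

\section{Undecidability of Underfitting for a Neuron}

Our datasets have two parts. Examples with label $0$ make gradient descent run the counter machine, at a scale that shrinks geometrically. The other examples carry the information to be learned, and they stay inactive until the machine halts.

There are two obstacles. A Hessian is symmetric, so a weight that influences another is normally influenced in return, and we need a gate that passes signals one way only. Also, a random initialization fills the machine's memory with noise, which must be erased exactly. We handle both in one construction. Its first consequence is our main result.

\begin{thm}[Undecidability for a Single Neuron]\label{thm:main}
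Let $\kappa>1$, $0<\varepsilon<1$ and $k\ge1$. There are a family $\F=\{d_y:y\in\{0,1\}^k\}$ of $2^k$ realizable datasets, with common features and $\Lambda(d_y)\le\kappa$, and a computable map $\nu\mapsto w_0\in\Q^m$, such that $\A=\GD(1,w_0)$ behaves as follows under every prior $p$.
\begin{enumerate}
\item[(a)] If $\nu\notin\LH$, then at every iteration $C_\A(g_t,d_y)=0$ for all $y$, $C^t_\A=0$, and the training error on $d_{1\cdots1}$ is at least $1-\varepsilon$.
\item[(b)] If $\nu\in\LH$, then on every $d_y$ the loss tends to $0$. At all large iterations the training error is $0$, $C_\A(g_t,d_y)=\log_2(1/p(d_y))$, and $C^t_\A=k$.
\end{enumerate}
Consequently, for any fixed $d\in\F$ and prior with $p(d)\le2^{-C_d}$,
\[
\{w_0\in\Q^m:\GD(1,w_0)\text{ underfits $d$ at all iterations}\}
\]
is $\Pi^0_1$-complete under Definition~\ref{def:model}. The same holds under Definition~\ref{def:obs} for $d=d_{1\cdots1}$ and any tolerance $\theta<1-\varepsilon$.
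\end{thm}

\begin{proof}
We may assume that $\kappa$ is rational and at most $2$. The construction has two more integer parameters, $\nu_0\ge0$ and $K\ge1$. This theorem uses $\nu_0=0$ and $K=1$, and Theorem~\ref{thm:random} uses other values.

\step{Step 1: The machine as a map $h\mapsto|Wh|$.}
Give the machine a new start location, which adds $\nu_0$ to the first counter and jumps to the old start. Let the halting location jump to itself. Every location that is not a test now adds a fixed vector to the counters and jumps.

Encode a configuration by a vector $h$ with the following entries: the indicator $q_l$ of being at location $l$; the counters $\gamma_1,\gamma_2$; and, for each test $l$ of a counter $j$, the number $\omega_l=|q_l-\gamma_j|$. Then
\[
\zeta_l=\tfrac12(q_l-\gamma_j+\omega_l)=\sigma(q_l-\gamma_j)
\]
indicates that the zero branch of $l$ is being taken, and $q_l-\zeta_l$ indicates the other branch. So the indicator of every transition is linear in $h$. The next values $q'_l$ and $\gamma'_j$ are therefore linear in $h$, and they are nonnegative. The next $\omega'_l=|q'_l-\gamma'_j|$ is the absolute value of a linear function of $h$. Hence the encodings $h_0,h_1,\dots$ of any run satisfy
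\[
h_{i+1}=|Wh_i|
\]
entrywise. The rational matrix $W$ is computable from $\nu_0$, and its size does not depend on $\nu_0$. All our runs begin at the new start, so neither $h_0$ nor $h_1$ is halting.

\step{Step 2: A one-way gate.}
Let $f(a)=a|a|/2$, so that $f'(a)=|a|$, and put
\[
\chi(a,b)=\tfrac12\bigl[f(a+b)-f(a-b)\bigr]-f(b).
\]
Differentiating gives
\begin{equation}\label{eq:gate}
\begin{aligned}
\partial_a\chi&=\sgn(ab)\min\{|a|,|b|\},\\
\partial_b\chi&=\sigma(|a|-|b|).
\end{aligned}
\end{equation}
In particular, $\nabla\chi(a,0)=(0,|a|)$ and $\nabla\chi(0,b)=(0,0)$.

Take variables $u=(u^0,u^1,u^2)$, three blocks of the size of $h$ indexed modulo $3$, together with scalars $z$ (the seed) and $o$ (the output). Write $[h]_i$ for the value of $u$ with $h$ in block $i$ and zeros elsewhere. Define
\begin{align*}
\Phi(z,u,o)={}&\sum_{i=0}^2\sum_l\chi\bigl((Wu^i)_l,u^{i+1}_l\bigr)+\chi(z,u^0_\st)\\
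&+\chi(u^0_\ha+u^1_\ha+u^2_\ha,\,o),
\end{align*}
where $l$ runs over all entries of a block, and the subscripts start and halt select the indicators of those locations.

Suppose $z=0$ and $u=\lambda[h_i]_i$ with $\lambda>0$. If $h_i$ is not halting, the only gates whose first argument can be nonzero lead from block $i$ to block $i+1$, and their second argument is zero. So for every $o$,
\begin{equation}\label{eq:run}
\nabla\Phi=\bigl(0,\lambda[h_{i+1}]_{i+1},0\bigr).
\end{equation}
If $h_i$ is halting, then
\begin{equation}\label{eq:fire}
\partial_o\Phi=\sigma(\lambda-|o|).
\end{equation}

\step{Step 3: An eraser.}
Put
\begin{align*}
F(a,s)={}&\tfrac14\bigl[f(2a+s)+f(2a-s)\bigr]\\
&-\tfrac12\bigl[f(a+s)+f(a-s)\bigr].
\end{align*}
This function is continuously differentiable and even in $s$, and $F(a,0)=f(a)$. Since $f(b+s)+f(b-s)=2b|s|$ for $|s|\ge|b|$, it vanishes whenever $|s|\ge2|a|$.

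Expand $\Phi=\sum_i\beta_if(a_i)$, with rational $\beta_i$ and rational linear forms $a_i$ in $(z,u,o)$. Choose an integer $N>2K\max_i\|a_i\|_1$, where $\|a_i\|_1$ is the sum of the absolute values of the coefficients. Add a scalar variable $s$, write $c=(s,z,u,o)$, and define
\[
\Psi(c)=-\tfrac12z^2+\sum_i\beta_iF(a_i,Ns).
\]
Writing $\be_z$ for the unit vector of coordinate $z$, we have
\begin{equation}\label{eq:open}
\nabla\Psi=(0,\nabla\Phi)-z\be_z\quad\text{if }s=0.
\end{equation}
Call a vector \emph{balanced} if its entries are nonzero and their absolute values are within a factor $K$ of one another. At a balanced $c$ we have $N|s|>2|a_i|$ for all $i$, so
\begin{equation}\label{eq:shut}
\nabla\Psi=-z\be_z\quad\text{if $c$ is balanced}.
\end{equation}

\step{Step 4: The datasets.}
Since $2f(a)=\sigma(a)^2-\sigma(-a)^2$ and
\begin{equation}\label{eq:square}
a^2=\sigma(a)^2+\sigma(-a)^2,
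\end{equation}
we can write $\Psi=\frac12\sum_i\alpha_i\sigma(b_i\cdot c)^2$ with rational numbers $\alpha_i$ and rational vectors $b_i$. Let $B=\sum_i|\alpha_i|\|b_i\|^2$. Then $\|\nabla\Psi(c)\|\le B\|c\|$, and off finitely many hyperplanes the Hessian of $\Psi$ has norm at most $B$. Set
\[
\delta=\frac{\kappa-1}{8K(B+2k)},
\]
so that $\delta B\le1/8$ and $kK\delta\le1/16$.

The weight vector is $w=(c,v)$ with $v\in\mathbb R^k$. For a positive integer $r$ chosen below, we build $d_y$ so that its loss is
\begin{align}
\ell(w)={}&\tfrac12\|c\|^2-\delta\Psi(c)\notag\\
&+\tfrac12\sum_{j=1}^k\bigl[(1-\delta^2)\sigma(-v_j)^2+\delta^4\sigma(o-v_j)^2\bigr]\notag\\
&+\tfrac12\sum_{j=1}^k\bigl(\sigma(v_j)-ry_j\bigr)^2.\label{eq:loss}
\end{align}

In the first line, for each $\alpha_i>0$, replace $-\sigma(b_i\cdot c)^2$ by $\sigma(-b_i\cdot c)^2-(b_i\cdot c)^2$. All terms involving $\sigma$ then have nonnegative coefficients. What remains is half of the quadratic form
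\[
\|c\|^2-\delta\sum_{\alpha_i>0}\alpha_i(b_i\cdot c)^2,
\]
which is positive definite because $\delta B<1$. Completing squares writes it as a positive rational combination of squares of rational linear forms, and we apply~\eqref{eq:square} to each square.

The first two lines of~\eqref{eq:loss} are now a sum of terms $\frac12\alpha\,\sigma(x\cdot w)^2$ with rational $x$ and rational $\alpha\ge0$. By Lagrange's four-square theorem, $\alpha=\rho_1^2+\dots+\rho_4^2$ with rational $\rho_i\ge0$. Each term is thus the loss of the four examples $(\rho_ix,0)$. This yields $n_0$ examples that depend on neither $y$ nor $r$. Their number is bounded independently of $\nu_0$, and by padding with examples $(0,0)$ we make it independent of $\nu_0$.

The third line is the loss of $r^2$ copies of $(\be_{v_j}/r,\,y_j)$ for each $j$. We call these the \emph{payload}, and choose $r$ so that they make up a fraction $kr^2/(n_0+kr^2)\ge1-\varepsilon$ of the dataset.

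The loss vanishes at $(c,v)=(0,ry)$, so $d_y$ is realizable. Without the terms in $\Psi$ and $\sigma(o-v_j)$, the Hessian of~\eqref{eq:loss} is diagonal with entries at most $1$. Therefore
\[
\Lambda(d_y)\le1+\delta B+2k\delta^4\le\kappa.
\]

\step{Step 5: The dynamics.}
With $\eta=1$, one iteration is
\begin{align}
c'&=\delta\nabla\Psi(c)-\delta^4\sum_j\sigma(o-v_j)\,\be_o,\label{eq:c}\\
v_j'&=\delta^4\sigma(o-v_j)+
\begin{cases}ry_j&\text{if }v_j>0,\\ \delta^2v_j&\text{if }v_j\le0.\end{cases}\label{eq:v}
\end{align}
We record three consequences.

(i) Always $\sigma(-v'_j)\le\delta^2\sigma(-v_j)$. So $\mu_t=\max_j\sigma(-v_{j,t})$ satisfies $\mu_t\le\delta^{2t}\mu_0$.

(ii) If $o\le0$ and $v_j<0$, then $v_j'\le(\delta^2-\delta^4)v_j<0$.

(iii) If each $v_j$ is positive at some iteration, then $\ell(w_t)\to0$. To see this, let $V=\sum_j\sigma(-v_j)$. Using $\sigma(o-v_j)\le\|c\|+\sigma(-v_j)$, we get
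\begin{align*}
\|c'\|+V'&\le(\delta B+k\delta^4)\|c\|+(\delta^2+\delta^4)V\\
&\le\tfrac12(\|c\|+V).
\end{align*}
Thus $c$, $\sigma(-v_j)$ and $\sigma(o-v_j)$ tend to $0$. If $y_j=0$, then~\eqref{eq:v} gives $v_j\to0$. If $y_j=1$, then $v_j$ stays positive once it is positive, and $v_j\to r$. Hence $w_t\to(0,ry)$.

Say that training \emph{launches} the run $h_0,h_1,\dots$ at time $t_0\ge1$ if, for some $\lambda>0$ with $\mu_0\le K\lambda$, at time $t_0$ we have
\[
s=z=0,\qquad u=\lambda\delta^{t_0}[h_1]_1,\qquad o\le0.
\]
Suppose this happens. Let $\tau\ge2$ be the index of the first halting configuration, possibly $\infty$, and let $T=t_0+\tau-1$. By~\eqref{eq:run}, \eqref{eq:open}, \eqref{eq:c} and induction, at every time $t$ with $t_0\le t\le T$,
\begin{equation}\label{eq:inv}
s=z=0,\quad u=\lambda\delta^t[h_i]_i,\quad o\le0,
\end{equation}
where $i=t-t_0+1$.

\emph{If the run never halts}, then by (ii) every $v_j$ that is negative at time $t_0$ stays negative forever.

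\emph{If the run halts}, then $T\ge t_0+1\ge2$. When $o\le0$ we have $\sigma(o-v_j)\le\sigma(-v_j)$. So~\eqref{eq:c} and (i) give
\[
|o_T|\le k\delta^4\mu_{T-1}\le kK\lambda\delta^{2T+2}.
\]
By~\eqref{eq:fire},
\begin{align*}
o_{T+1}&\ge\delta(\lambda\delta^T-|o_T|)-k\delta^4\mu_T\\
&\ge\lambda\delta^{T+1}\bigl(1-2kK\delta^{T+2}\bigr)\ge\tfrac12\lambda\delta^{T+1}.
\end{align*}
For each $j$, either $v_{j,T+1}>0$ or, by~\eqref{eq:v},
\begin{align*}
v_{j,T+2}&\ge\delta^4o_{T+1}-\delta^2\mu_{T+1}\\
&\ge\lambda\delta^{T+5}\bigl(\tfrac12-K\delta^{T-1}\bigr)>0.
\end{align*}
By (iii), the loss tends to $0$.

\step{Step 6: The reduction.}
Take $\nu_0=0$ and $K=1$, so that $\F$ does not depend on $\nu$. Given $\nu$, let $h_0$ encode the start location with counters $(\nu,0)$. Let $w_0$ have
\[
s=z=o=0,\quad u=[h_0]_0,\quad v=(-1,\dots,-1).
\]
By~\eqref{eq:run}, \eqref{eq:open} and \eqref{eq:c}, training launches this run at time $1$ with $\lambda=1$. By (ii), all $v_{j,1}$ are negative.

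If $\nu\notin\LH$, every $v_j$ stays negative. No payload example is ever active, so the weights do not depend on $y$, and every payload example is classified as $0$. With~\eqref{eq:det} this gives (a).

If $\nu\in\LH$, the loss tends to $0$ on each of the finitely many $d_y$. From some iteration on, each model labels its dataset correctly and hence determines $y$. With~\eqref{eq:det} this gives (b).

Since $0<C_d\le\log_2(1/p(d))$, the learner underfits $d$ at all iterations exactly when $\nu\notin\LH$. The same is true for observational underfitting of $d_{1\cdots1}$. So both sets are $\Pi^0_1$-hard. They lie in $\Pi^0_1$ because each iteration can be computed exactly and compared with a fixed threshold.
\end{proof}

If $M$ is universal and $k$ is large, the uniform prior satisfies the condition of the theorem for $d=d_{1\cdots1}$. Indeed, an example of $d$ has label $1$ exactly when one of its $v$-coordinates is positive, so $C_d$ is bounded independently of $k$.

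We can also return to the prior used in~\cite{sehra}. This recovers their theorem, along with the capacity version that they sketched.

\begin{cor}\label{cor:source}
Give the uniform prior to the datasets encoded by the $2^k$ strings of $k$ bits, and fix any one of them, $d$. Whether an encoded learner underfits at all iterations is undecidable, both under Definition~\ref{def:model} for $d$ and under Definition~\ref{def:cap}.
\end{cor}

\begin{proof}
Consider the learner that expands its input string $y$ into $d_y$ and runs $\GD(1,w_0)$. If $\nu\notin\LH$, its transfer and capacity are always $0$. Otherwise both eventually equal $k$, and every dataset here has complexity at most $k$.
\end{proof}

In Theorem~\ref{thm:main} the initial weights hold the machine's input. We now move the input into the data and let the weights be random.

\begin{thm}[Undecidability under Random Initialization]\label{thm:random}
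Let $\kappa>1$ and $0<\varepsilon<1/2$. There are integers $m,n$ and a computable sequence of realizable datasets $d^{(\nu)}$, each with $n$ examples in dimension $m$ and $\Lambda(d^{(\nu)})\le\kappa$, with the following property. Let $w_0$ have independent centered Gaussian entries of any common positive variance. With probability at least $1-\varepsilon$, the learner $\GD(1,w_0)$ on $d^{(\nu)}$
\begin{enumerate}
\item[(a)] has training error at least $1/2-\varepsilon$ at every iteration, if $\nu\notin\LH$;
\item[(b)] has loss tending to $0$, if $\nu\in\LH$.
\end{enumerate}
Hence, for any tolerance $\theta<1/2$ and any $a<1/2$, no algorithm estimates the probability of underfitting at all iterations within additive error $a$ on all realizable datasets with $\Lambda\le\kappa$.
\end{thm}

\begin{proof}
Choose $k$ so that, with probability at least $1-\varepsilon/2$, at least $(1-\varepsilon)k/2$ of the initial $v_j$ are negative. This fixes $m$. Then choose $K$ so that $w_0$ is balanced with probability at least $1-\varepsilon/2$. Neither choice depends on $\nu$ or on the variance. Let $d^{(\nu)}$ be the dataset $d_{1\cdots1}$ built with $\nu_0=\nu$. The run that starts with zero counters has $h_0=\be_\st$, and it halts exactly when $\nu\in\LH$.

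Suppose both events occur, and put $\lambda=|z_0|$. We claim that $(s,z,u)$ takes the values
\begin{align*}
t=1:&\quad(0,\ -\delta z_0,\ 0),\\
t=2:&\quad(0,\ \delta^2z_0,\ \lambda\delta^2[h_0]_0),\\
t=3:&\quad(0,\ 0,\ \lambda\delta^3[h_1]_1).
\end{align*}
The first line follows from~\eqref{eq:shut} and~\eqref{eq:c}. For the other two we use~\eqref{eq:open}. At time $1$ only the gate $\chi(z,u^0_\st)$ has a nonzero first argument, and it contributes $|z_1|$ to coordinate $u^0_\st$ of $\nabla\Psi$. This gives the second line. At time $2$ we have $u^0_\st=|z_2|$, so by~\eqref{eq:gate} that gate has gradient $(z_2,0)$, which cancels the term $-z_2\be_z$. The other gates act as in~\eqref{eq:run}, giving the third line.

At times $0,1,2$ we have $\partial_o\Psi=0$, so $o_1,o_2,o_3\le0$. Balance gives $\mu_0\le K\lambda$. Training therefore launches the run at time $3$, and (b) follows from Step~5.

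For (a), let $v_{j,0}<0$. Balance and~\eqref{eq:v} give
\[
v_{j,1}\le\bigl(\delta^2-(K+1)\delta^4\bigr)v_{j,0}<0.
\]
By (ii) and~\eqref{eq:inv}, $v_j$ stays negative forever, so its payload examples are always mislabeled. The training error is at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$.

Finally, take $\varepsilon<\min\{1/2-\theta,\,1/2-a\}$. The probability of underfitting at all iterations is at least $1-\varepsilon$ if $\nu\notin\LH$, and at most $\varepsilon$ otherwise. Comparing an estimate with $1/2$ would decide $\LH$.
\end{proof}

\section{Decidability at the Threshold}

The preceding construction needs steps that overshoot slightly, so that $I-\eta H_A$ has negative eigenvalues. Without overshoot, examples cannot keep switching on and off. This shows that neither theorem extends to $\kappa=1$.

\begin{thm}[Decidability for Small Steps]\label{thm:dec}
Suppose $\eta\Lambda(d)\le1$ for every $d\in\F$. The datasets need not be realizable.
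\begin{enumerate}
\item[(a)] For every $d\in\F$ and $w_0\in\mathbb R^m$, the active set $A(w_t)$ is eventually constant.
\item[(b)] From $\F$, $\eta$ and $w_0\in\Q^m$ one can compute an iteration after which no model changes. Underfitting at all iterations is therefore decidable under each of Definitions~\ref{def:model}--\ref{def:obs}, given $p$ and the relevant threshold $C_d$, $\E_p[C_D]$ or $\theta$.
\item[(c)] From $d$, $\eta$ and $\theta$ one can compute, to any accuracy, the probability that a standard Gaussian $w_0$ leads to underfitting at tolerance $\theta$ at all iterations.
\end{enumerate}
\end{thm}

The threshold is supplied in (b) because $C_d$ need not be computable from $d$. For a fixed family and prior, as in Theorem~\ref{thm:main}, it is a constant.

The proof rests on the following lemma. By a convex cone we mean a set closed under addition and multiplication by positive scalars. The monotonicity~\eqref{eq:mono} is familiar from nonlinear power methods~\cite{boyd}, and we combine it with an induction on dimension.

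\begin{lem}\label{lem:cone}
Let $S$ be a symmetric operator on a finite-dimensional Euclidean space, let $a_1,\dots,a_n$ be vectors, and put
\[
S(\xi)=S-\sum_{i:\,a_i\cdot\xi>0}a_ia_i^\top.
\]
Suppose $S(\xi)$ is positive semidefinite for all $\xi$ in a convex cone $\mathcal C$. If a sequence with $\xi_{t+1}=S(\xi_t)\xi_t$ stays in $\mathcal C$, then each $\sgn(a_i\cdot\xi_t)$ is eventually constant.
\end{lem}

\begin{proof}
We use induction on the dimension. If some $\xi_t$ is $0$, so are all later ones, and this covers dimension zero. Otherwise let $e_t=\xi_t/\|\xi_t\|$ and $\lambda_t=\|\xi_{t+1}\|/\|\xi_t\|$.

The map $R(\xi)=S(\xi)\xi$ is continuous and positively homogeneous, and $R(e_t)=\lambda_te_{t+1}$. It is the gradient of
\[
\varphi(\xi)=\tfrac12\xi\cdot S\xi-\tfrac12\sum_i\sigma(a_i\cdot\xi)^2=\tfrac12\xi\cdot R(\xi).
\]
Along a segment in $\mathcal C$ with direction $b$, the function $\varphi$ is continuously differentiable, and its second derivative is $b\cdot S(\xi)b\ge0$ at all but finitely many points. So $\varphi$ is convex on $\mathcal C$, and
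\begin{align*}
\varphi(e_{t+1})&\ge\varphi(e_t)+R(e_t)\cdot(e_{t+1}-e_t)\\
&=\lambda_t-\tfrac12\lambda_t\,e_t\cdot e_{t+1}.
\end{align*}
Since $\varphi(e_{t+1})\le\lambda_{t+1}/2$, we obtain
\begin{equation}\label{eq:mono}
\lambda_{t+1}/\lambda_t\ge2-e_t\cdot e_{t+1}\ge1.
\end{equation}
The $\lambda_t$ are bounded, so they increase to some $\lambda>0$, and $e_t\cdot e_{t+1}\to1$. Fix a limit point $e$ of the $e_t$. Then $R(e)=\lambda e$.

Let $J=\{i:a_i\cdot e=0\}$. Let $U$ be the open convex cone on which $a_i\cdot\xi$ has the sign of $a_i\cdot e$ for all $i\notin J$. For $\xi\in U$,
\begin{equation}\label{eq:local}
S(\xi)=S(e)-\sum_{i\in J:\,a_i\cdot\xi>0}a_ia_i^\top,
\end{equation}
and so $S(\xi)e=\lambda e$. By symmetry, whenever $e_t\in U$,
\[
e\cdot e_{t+1}=(\lambda/\lambda_t)\,e\cdot e_t.
\]
Choose $\beta\in(0,1)$ so that all unit vectors $\xi$ with $e\cdot\xi>\beta$ lie in $U$. Some $e_t$ lies in this cap. Because $\lambda/\lambda_t\ge1$, all later ones do too. This settles the indices outside $J$.

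Let $\pi$ be the orthogonal projection onto $e^\perp$. It commutes with $S(e)$, and $a_i\in e^\perp$ for $i\in J$. By~\eqref{eq:local}, a tail of the sequence $\pi\xi_t$ obeys a recursion of the same form on $e^\perp$, built from the restriction of $S(e)$ and the vectors $a_i$ with $i\in J$. This tail stays in the convex cone $\pi(\mathcal C\cap U)$. For $\xi\in\mathcal C\cap U$, the new operator at $\pi\xi$ is the restriction of $S(\xi)$, so it is positive semidefinite. Since $a_i\cdot\pi\xi_t=a_i\cdot\xi_t$ for $i\in J$, the induction hypothesis settles the indices in $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Fix $d$, write $A_t=A(w_t)$, and let
\[
\ell_A(w)=\tfrac12\sum_{i\in A}(x_i\cdot w-y_i)^2+\tfrac12\sum_{i\notin A}y_i^2.
\]
Then $\ell(w_t)=\ell_{A_t}(w_t)$ and $\nabla_t=\nabla\ell_{A_t}(w_t)$.

\step{Step 1: The weights converge.}
This step is a standard gradient-inequality argument~\cite{polyak}; compare~\cite{truecomplexity}. By~\eqref{eq:descent}, $\ell(w_t)$ decreases to a limit $\ell_\infty$, and $\nabla_t\to0$. The finitely many $\ell_A$ are convex quadratics that are bounded below. So for some $C\ge\eta$ and all $A$ and $w$,
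\[
0\le\ell_A(w)-\min\ell_A\le C\|\nabla\ell_A(w)\|^2.
\]
Hence $\min\ell_{A_t}\to\ell_\infty$. These minima take finitely many values, so they equal $\ell_\infty$ for large $t$. For such $t$, the gap $\Delta_t=\ell(w_t)-\ell_\infty$ satisfies
\[
0\le\Delta_{t+1}\le\Delta_t-\tfrac\eta2\|\nabla_t\|^2\le\bigl(1-\tfrac{\eta}{2C}\bigr)\Delta_t.
\]
Thus $\|\nabla_t\|^2\le2\Delta_t/\eta$ decays geometrically, and $w_t$ converges to some $w^*$.

\step{Step 2: Examples with positive labels stop switching.}
Let $Z=\{i:x_i\cdot w^*=0\}$. After discarding finitely many iterations, we may assume that every $A_t$ occurs infinitely often, and that $x_i\cdot w_t$ has the sign of $x_i\cdot w^*$ for $i\notin Z$. Taking limits gives $\nabla\ell_{A_t}(w^*)=0$ for every $t$, that is,
\[
\sum_{i\in A_t\cap Z}y_ix_i=\sum_{i:\,x_i\cdot w^*>0}(x_i\cdot w^*-y_i)x_i.
\]
The right side does not depend on $t$. Subtract the equations for two times $t,t'$ and take the inner product with $w_t-w_{t'}$:
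\[
\sum_{i\in Z}y_i\bigl(\mathbf 1_{i\in A_t}-\mathbf 1_{i\in A_{t'}}\bigr)(x_i\cdot w_t-x_i\cdot w_{t'})=0.
\]
Every term is nonnegative. A term is positive if $y_i>0$ and $i$ lies in exactly one of $A_t$ and $A_{t'}$. So, with $J=\{i\in Z:y_i=0\}$, the set $P=A_t\setminus J$ does not depend on $t$.

\step{Step 3: The remaining examples stop switching.}
Put $\xi_t=w_t-w^*$. Since $\nabla\ell_{A_t}(w^*)=0$,
\[
\xi_{t+1}=(I-\eta H_{A_t})\xi_t.
\]
This is the recursion of Lemma~\ref{lem:cone} with $S=I-\eta H_P$ and $a_i=\sqrt\eta\,x_i$ for $i\in J$. The sequence stays in the convex cone
\[
\mathcal C=\{\xi:\text{for all }i\in Z\setminus J,\ x_i\cdot\xi>0\Leftrightarrow i\in P\}.
\]
For $\xi\in\mathcal C$ and small $s>0$, the active set at $w^*+s\xi$ is $A=P\cup\{i\in J:x_i\cdot\xi>0\}$. Hence $S(\xi)=I-\eta H_A$, which is positive semidefinite because $\eta\Lambda\le1$. The lemma now gives (a).

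\step{Step 4: Recognizing that switching has ended.}
Let $A$ be the active set of some point, and let $w_A$ be a rational minimizer of $\ell_A$. The update for this active set is
\[
G_A(w)=w_A+(I-\eta H_A)(w-w_A).
\]
The symmetric matrix $I-\eta H_A$ has its eigenvalues in $[0,1]$. List them, together with $0$ and $1$, as $1=\rho_1>\dots>\rho_q=0$.

Call the affine functions $w\mapsto x\cdot w$ and $w\mapsto x\cdot w-1/2$, for $x\in X$, \emph{probes}. Their signs determine the active set and the model. By the spectral theorem, each probe $\psi$ satisfies
\[
\psi(G_A^j(w))=\sum_i\alpha_i(w)\rho_i^j\qquad(j\ge0),
\]
with the convention $0^0=1$. The $\alpha_i$ are affine functions with computable real algebraic coefficients, and $\alpha_i(G_A(w))=\rho_i\alpha_i(w)$.

Call $w$ \emph{settled} if the following holds for $A=A(w)$ and every probe: either all $\alpha_i(w)$ vanish, or the first nonzero one satisfies
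\[
\rho_i>0\quad\text{and}\quad|\alpha_i(w)|>\sum_{i'>i}|\alpha_{i'}(w)|.
\]
If $w$ is settled, each probe has the same sign at all the points $G_A^j(w)$. Training from $w$ then follows $G_A$ forever, and the model never changes.

Conversely, by (a) every trajectory eventually follows a single $G_A$. From then on each step multiplies $\alpha_i$ by $\rho_i$. The coefficient $\alpha_q$ vanishes after one step, and the first remaining nonzero coefficient, if any, eventually dominates the others. So $w_t$ is settled for all large $t$.

Whether a rational point is settled can be decided by exact arithmetic with algebraic numbers. For (b), train on each member of $\F$ until the weights are settled. Only finitely many iterations then need checking. By~\eqref{eq:det}, each check compares a rational number, or its base-two logarithm, with a rational threshold, and this can be done exactly.

For (c), let $E_t$ be the set of $w_0$ for which $w_t$ is settled. Let $E'_t\subseteq E_t$ be the part on which $g_0,\dots,g_t$ all underfit. The desired probability lies between
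\[
\Pr(E'_t)\quad\text{and}\quad\Pr(E'_t)+1-\Pr(E_t).
\]
Every $w_0$ lies in $E_t$ for all large $t$, so $\Pr(E_t)\to1$. Splitting according to $A_0,\dots,A_t$ expresses both sets, effectively, as finite Boolean combinations of half-spaces with algebraic coefficients. Their boundaries lie in finitely many known hyperplanes, so their Gaussian measures can be computed by inner and outer approximation with small cubes. We increase $t$ until the two bounds are as close as required.
\end{proof}

\section{Discussion}

The threshold separates two kinds of behavior that have equally smooth loss curves. At or below it, a neuron ends up doing linear regression on a fixed subset of its data, and the moment this begins can be certified. Just above it, the loss still decreases at every step, yet a plateau can hide an arbitrary computation. In particular, even for the fixed dataset of Theorem~\ref{thm:main}, no computable function of $w_0$ bounds the time to reach zero training error on the runs that reach it. Such a bound would decide $\LH$.

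The results have limits. They assume exact arithmetic, as they must: a deterministic learner with a fixed number of finite-precision weights has finitely many states. The hard datasets are artificial, and we have not tried to minimize their dimension. Our decision procedure comes with no bound on its running time.

Three questions remain open. What is the complexity of the decidable case? What is the least dimension in which undecidability occurs? Does a similar threshold exist when examples are sampled at random in each step?

\section{Conclusion}

The undecidability of underfitting does not require a learner designed to run programs. It holds for one ReLU neuron trained by gradient descent on realizable data, whether fit is measured in bits or by training error, and random initialization does not make the outcome predictable. For this learner the boundary is exact: underfitting can always be predicted when $\eta\Lambda\le1$, and no larger constant can replace $1$.

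\end{document}
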